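# Exact Recovery of Multiple Communities over Sparse Signed Graphs without Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Two members of a signed network can become friends or enemies only if they meet, and the chance of meeting varies widely between pairs. We study the signed stochastic block model with any fixed number of communities, in which the edge probabilities of each pair are multiplied by a known *exposure* $w_{uv}\le\log^{-30}n$. The labels are i.i.d., the parameters are known and satisfy an identifiability condition, and the row sums $d_v$ of the exposure matrix are $\Omega(\log n)$. If the parameters have no symmetry, the exposure matrix is otherwise arbitrary. If they have one, we also require $d_v=O(\log n)$ and polylogarithmic exposure across every cut with polylogarithmically many nodes on each side. Under these conditions, a polynomial-time algorithm classifies every node of logarithmic degree with the error exponent of an oracle that knows all other labels. Exact recovery is efficiently achievable if $\sum_v e^{-Dd_v}\le n^{-\epsilon}$ and impossible if this sum exceeds $n^{\epsilon}$, where $D$ is the Chernoff–Hellinger divergence. No spectral gap, low rank or geometry is assumed.

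## 1 INTRODUCTION

A signed graph records which pairs of entities are friendly and which are hostile. Balance theory predicts that such a graph splits into two factions (Harary, 1953) or, in its weak form, into several (Davis, 1967). The signed stochastic block model (SSBM) turns the search for these factions into a statistical problem. For two equal communities, Wang, Wang and So (2022) attained its exact recovery threshold by weighting positive and negative edges unequally and running power iterations (PIs) followed by generalized power iterations (GPIs). They left more communities as future work.

The SSBM gives every pair of nodes the same opportunity to interact. In a real network, that opportunity depends on location, institutions and existing contacts, which may have nothing to do with the factions. We ask whether the recovery threshold, and efficient recovery at the threshold, survive in this setting.

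There are two obstacles. First, the pattern of opportunities may have a spectral gap far below the noise level, and it may also have no short cycles. Neither the usual eigenvector analysis nor the comparison of common neighbors then applies. Second, with three or more communities, an enemy of an enemy need not be a friend. Relative labels can no longer be found by multiplying signs along a path.

We show that, under weak conditions on a sparse pattern, the threshold depends only on its degree sequence and is attained in polynomial time.

### 1.1 Related Works

For uniform exposure, the threshold with any fixed number of communities is due to Abbe and Sandon (2015). Yun and Proutiere (2016) treated labeled edges, which include signs. Recent optimal algorithms, such as that of Liu, Wang and Yue (2026), keep the exposure uniform. Degree-corrected models (Gao et al., 2018) allow exposure matrices of rank one.

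Sharp thresholds are also known for particular geometries. Chen, Kamath, Suh and Tse (2016) treated two communities on rings, lines and grids. Euclidean models were studied by Abbe, Baccelli and Sankararaman (2021), Gaudio et al. (2024), Gaudio and Jin (2026), and Hoeneveld, Otto and Sala (2026). These algorithms label one dense region and propagate the labels through space. The Euclidean models have constant edge probabilities, so those results and ours do not contain each other.

On general graphs, Abbe et al. (2014) gave an efficient algorithm for two communities under a spectral gap condition. Chen, Suh and Goldsmith (2016) gave information-theoretic bounds for pairwise differences in terms of cuts. Makarychev, Makarychev and Vijayaraghavan (2015) obtained approximate recovery of many clusters under expansion assumptions. Guruswami et al. (2023) used expander decompositions to denoise most edges of a binary instance. To our knowledge, no earlier algorithm attains a sharp threshold for three or more communities without low-rank or geometric structure.

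Several of our tools have precedents:

- Averaging over long walks comes from Massoulié (2014), Mossel, Neeman and Sly (2018), and Abbe et al. (2018).
- Discarding dense subgraphs before taking moments follows Bordenave, Lelarge and Massoulié (2018).
- The use of an asymmetric data matrix appears in Chen, Cheng and Fan (2021) and Bordenave, Coste and Nadakuditi (2023).
- Our merging step is a variant of the generalized power method for group synchronization (Liu, Yue and So, 2023).
- The final refinement and the lower bound adapt the degree-profile arguments of Abbe and Sandon (2015).

### 1.2 Main Contributions

All results concern i.i.d. labels, known parameters and known sparse exposures, under the assumptions in Section 2.

(1) We give a polynomial-time algorithm that attains the oracle error exponent at every node of logarithmic degree. Together with a matching converse, this determines the exact recovery threshold.

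(2) We allow every positive parameter choice for which such a theorem can hold. When the parameters have no symmetry, no connectivity is needed. Otherwise we assume logarithmic degrees and a cut condition that permits conductance as small as $\mathrm{polylog}(n)/n$.

(3) We prove a local guarantee for PIs on a randomly oriented graph. It holds at a spectral gap of order $\log^{-2}n$, where the noise can have norm of order $\log^{-1/2}n$, and it fails with probability $n^{-\omega(1)}$.

### 1.3 Notation

We write $L=\log n$ and $w(S,S')=\sum_{u\in S,v\in S'}w_{uv}$. The norm $\|\cdot\|$ of a matrix is its spectral norm. The *gap* of a weighted graph is one minus the second largest eigenvalue of its random walk. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. The constants $c,C>0$ may change between lines and depend only on the fixed parameters. We always take $n$ sufficiently large, and running times count arithmetic operations.

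## 2 PRELIMINARIES AND MAIN RESULTS

We first define the model and its threshold. We then describe the algorithm and state its guarantee.

### 2.1 Signed Stochastic Block Model with Exposure

**Definition 1.** Fix $k\ge2$, a positive probability vector $\pi$ on $[k]$, and symmetric $k\times k$ matrices $P^+,P^-$ with positive entries. Let $w$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal, and let $d_v=\sum_u w_{uv}$. The labels $x_1,\dots,x_n$ are drawn independently from $\pi$. Given the labels, each pair $\{u,v\}$ independently receives an edge of sign $s\in\{+,-\}$ with probability
$$w_{uv}P^s_{x_ux_v},$$
and otherwise receives no edge. We write $A^s_{uv}$ for the indicator of an edge of sign $s$.

The algorithm observes $A^\pm$ and knows $(\pi,P^\pm,w)$. *Exact recovery* means finding the partition of the nodes defined by $x$. The proofs are unchanged for any fixed number of edge types, including one.

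Let $\Gamma$ be the group of permutations $g$ of $[k]$ with $\pi_{g(a)}=\pi_a$ and $P^s_{g(a)g(b)}=P^s_{ab}$ for all $a,b,s$.

**Assumption 1 (identifiability).**
(i) The rows $(P^s_{ab})_{b,s}$, for $a\in[k]$, are distinct.
(ii) If permutations $g,g'$ preserve $\pi$ and satisfy $P^s_{g(a)g'(b)}=P^s_{ab}$ for all $a,b,s$, then $g=g'$.

Both parts hold whenever $P^+_{aa}>P^+_{ab}$ for all $b\ne a$, and neither can be dropped. Without (i), two communities are indistinguishable. Without (ii), recovery is impossible for a complete bipartite exposure, since applying $g$ to one side and $g'$ to the other preserves the model.

**Assumption 2 (sparsity).** For a constant $c_1>0$, we have $w_{uv}\le L^{-30}$ and $d_v\ge c_1L$ for all $u,v$.

**Assumption 3 (used only when $\Gamma$ is nontrivial).** For a constant $c_2$, we have $d_v\le c_2L$ for all $v$. Moreover, $w(S,S^c)\ge L^{30}$ whenever both $S$ and $S^c$ have at least $L^{30}$ nodes.

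Some cut condition is necessary when $\Gamma$ is nontrivial, because a symmetry can be applied undetectably to one side of a cut with no exposure. Assumption 3 allows, for example, two halves of the network to be joined by only polylogarithmically many edges.

### 2.2 The Information-Theoretic Limit

For $a\ne a'$, define
$$D_t(a,a')=\sum_{b,s}\pi_b\Big[(1-t)P^s_{ab}+tP^s_{a'b}-(P^s_{ab})^{1-t}(P^s_{a'b})^t\Big],\qquad D=\min_{a\ne a'}\max_{t\in[0,1]}D_t(a,a').$$
Thus $D>0$ is the Chernoff–Hellinger divergence of Abbe and Sandon (2015).

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(i) If $d_v=O(L)$, then every estimator of $x_v$ errs with probability at least $e^{-(D+o(1))d_v}$, even if it is given all other labels.

(ii) If $\sum_v e^{-Dd_v}\ge n^{\epsilon}$ for a fixed $\epsilon>0$, then every estimator achieves exact recovery with probability $o(1)$.

### 2.3 The Algorithm and Its Recovery Guarantee

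The algorithm maintains disjoint sets of nodes called *cells*. Each cell carries a labeling that is nearly correct up to an element of $\Gamma$. Nodes outside the cells are *free*. A Seed step creates a cell, a Grow step adds a node to a cell, and a Merge step aligns several cells and unites them. Section 3 specifies these steps.

**Algorithm 1** (with a small constant $\kappa>0$).

1. Without looking at the graph, compute from $w$ a plan of Seed, Grow and Merge steps that ends with the single cell $[n]$.
2. Independently give each pair of nodes a color. Colors 1, 2 and 3 each have probability $\kappa$, and color 4 has probability $1-3\kappa$.
3. Execute the plan. Use color 1 to start cells by PIs, color 2 to grow them, and color 3 to merge them by GPIs. Call the resulting labeling $\tilde x$, giving label 1 to any node left unlabeled.
4. For each node $v$, output a label $\hat x_v$ that maximizes
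$$\ell_v(a)=\sum_{u:\,\{u,v\}\text{ has color }4}\ \sum_s A^s_{uv}\log P^s_{a\tilde x_u}-(1-3\kappa)\,d_v\sum_{b,s}\pi_bP^s_{ab}.$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and that Assumption 3 holds if $\Gamma$ is nontrivial. For every $\epsilon>0$ there is $\kappa>0$ such that Algorithm 1 runs in polynomial time and, for a random $g\in\Gamma$,
$$\mathbb P\big(\hat x_v\ne g(x_v)\big)\le e^{-(D-\epsilon)d_v}+n^{-\omega(1)}\qquad\text{for every }v\in[n].$$

**Corollary 1.** Under the assumptions of Theorem 2, suppose that $\sum_v e^{-Dd_v}\le n^{-\epsilon}$ for a fixed $\epsilon>0$. Then Algorithm 1, with $\kappa$ small enough, achieves exact recovery with probability $1-n^{-\Omega(1)}$.

For example, let $\pi$ be uniform, and let $P^\pm$ have diagonal entries $\alpha^\pm$ and off-diagonal entries $\beta^\pm$, with $\alpha^+>\beta^+$. For every exposure matrix satisfying Assumptions 2 and 3 with $d_v=(1+o(1))L$, the threshold is
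$$(\sqrt{\alpha^+}-\sqrt{\beta^+})^2+(\sqrt{\alpha^-}-\sqrt{\beta^-})^2=k.$$
Step 4 is then a vote with the matrix $A^+-\xi A^-$, where $\xi=\log(\beta^-/\alpha^-)/\log(\alpha^+/\beta^+)$ is the weight of Wang, Wang and So (2022).

## 3 PROOFS OF MAIN RESULTS

This section specifies the steps of the algorithm and states the results about them. All proofs are in the supplementary material. The assumptions of Theorem 2 are in force, and we set
$$\gamma=\frac1{300L^2},\qquad \tau=\frac{c_1}{65k}.$$

### 3.1 Decomposition of the Exposure Matrix

The first lemma is a form of the expander decomposition of Kannan, Vempala and Vetta (2004).

**Lemma 1.** Let a weighted graph on $N\le n$ points have total edge weight $m$, where $2\theta N\le m\le n^2$ and $\theta\ge1$. In polynomial time, one can find a nonempty induced subgraph with minimum weighted degree at least $\theta$ and gap at least $\gamma$.

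A *layered piece* consists of disjoint sets $X=X_1\sqcup\dots\sqcup X_{4k}$ and $Y=Y_1\sqcup\dots\sqcup Y_{4k}$ with two properties:

- For all $j$, we have $w(v,Y_j)\ge\tau L$ for $v\in X$ and $w(v,X_j)\ge\tau L$ for $v\in Y$.
- For all $j$, the weighted bipartite graph between $X_j$ and $Y_j$, called *layer $j$*, has gap at least $\gamma/2$.

A *plan* starts with all nodes free and uses the following steps.

- **Seed.** A layered piece of free nodes becomes a cell.
- **Grow.** A free node $v$ joins a cell $U$ with $w(v,U)\ge\tau L$.
- **Merge.** Two or more cells $(U_i)_{i\in I}$ are united. If $\Gamma$ is nontrivial, the step must come with a set $V_0\subseteq[n]$ such that the graph on $I$ with weights
$$h_{ij}=\sum_{y\in V_0}w(y,U_i\setminus V_0)\,w(y,U_j\setminus V_0)\qquad(i\ne j)$$
has gap at least $\gamma$ and degrees $h_i=\sum_{j\ne i}h_{ij}\ge L^{30}$.

**Lemma 2.** A randomized polynomial-time procedure that reads only $w$ finds, w.o.p., a plan with at most $2n$ steps that ends with the single cell $[n]$.

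From now on the plan is fixed. It is independent of the labels, colors and edges.

### 3.2 Analysis of the Power Iterations

A long power iteration retains only the top singular space of the parameter matrix, which may fail to separate some communities. We therefore run several rounds. Each node carries a *tag* that records what is known about it so far, and each round subtracts the part of the signal that the tags explain.

Consider layer $j$ of a layered piece together with $X'=X_{j+1}$. Let $\psi_X,\psi_Y$ map $[k]$ into a tag alphabet of bounded size, and fix $\delta>0$. We use the following hypothesis.

**(T)** Each node $v\in X_j\cup Y_j\cup X'$ has a tag $t_v$. The pairs $\xi_v=(x_v,t_v)$ are independent, and $x_v\sim\pi$. Except with probability $O(n^{-\delta})$, the tag $t_v$ equals $\psi_X(x_v)$ or $\psi_Y(x_v)$, according to the side of $v$. Given all $\xi_v$, the color-1 edges among these nodes follow Definition 1 with exposure $\kappa w$.

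Fix a sign $s$. Let $\bar P(t,t')$ be the mean of $P^s_{ab}$ under $\pi\otimes\pi$ given $\psi_X(a)=t$ and $\psi_Y(b)=t'$. Set it to zero if this event is empty. Define
$$K^s_{ab}=P^s_{ab}-\bar P\big(\psi_X(a),\psi_Y(b)\big),$$
and regard $K^s$ as an operator on $L^2(\pi)$. For a constant $\sigma>0$ with $\sigma\ge\|K^s\|$, let
$$F(a,a')=\sum_i f_i(a)f_i(a'),$$
where the $f_i$ form an orthonormal basis of the eigenspace of $K^s(K^s)^*$ for the value $\sigma^2$. In particular, $F=0$ if $\sigma>\|K^s\|$.

We estimate $F$ as follows. For $u\in X_j\cup X'$ and $y\in Y_j$, draw an independent Bernoulli variable with mean $\kappa w_{uy}\bar P(t_u,t_y)$. Let $E_{uy}=E_{yu}$ be the indicator of a color-1 edge of sign $s$, minus this variable. Orient each pair inside the layer by a fair coin. Let $d'_v$ be the exposure from $v$ to the opposite side of the layer, and put $\mu_v=d'_v/w(X_j,Y_j)$. Define
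$$M_{yy'}=\frac{2\cdot\mathbf 1\{y\to y'\}\,E_{yy'}}{\kappa\sigma d'_y}\quad\text{inside the layer},\qquad M_{uy}=\frac{E_{uy}}{\kappa\sigma d'_u}\quad\text{for }u\in X'.$$
Let $\mathbf M$ be the matrix of the entries inside the layer. With $T_0=2\lceil L^4\rceil$, $J=\lceil3L\rceil$ and $T=JT_0$, set
$$Z_{uv}=\sum_{y,y'\in Y_j}M_{uy}\,(\mathbf M^{T})_{yy'}\,\frac{M_{vy'}}{\mu_{y'}}\qquad(u,v\in X'),$$
where $\mathbf M^T$ is the $T$-th power of $\mathbf M$.

**Proposition 1.** Suppose that (T) holds, and let $\mathcal B$ consist of all variables inside layer $j$. For every fixed $\epsilon_1>0$, w.o.p., all distinct $u,v\in X'$ satisfy
$$\mathbb P\big(|Z_{uv}-F(x_u,x_v)|>\epsilon_1\ \big|\ \mathcal B\big)\le\epsilon_1.$$

Information passes from one set of nodes to another through profiles. Let $v\notin S$ and $w(v,S)\ge\tau L$. Suppose that each $u\in S$ has an estimated class $e_u$, which is meant to equal $\psi(x_u)$ for some map $\psi$ on $[k]$. We call $e$ *accurate for $v$* if
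$$\sum_{u\in S}w_{uv}\mathbf 1\{e_u\ne\psi(x_u)\}\le\epsilon_0\,w(v,S).$$
The *profile* of $v$ toward $S$ has one entry for each class $t\in\psi([k])$ and sign $s$. To compute it, count the edges of sign $s$ and of a prescribed color from $v$ to $\{u:e_u=t\}$. Divide by $\kappa w(v,S)$, and round to the nearest number of the form $\sum_{b\in\mathcal C}\pi_bP^s_{ab}$ with $a\in[k]$ and $\mathcal C\subseteq[k]$. The profile is *correct* if every entry equals $\sum_{b:\psi(b)=t}\pi_bP^s_{x_vb}$.

**Lemma 3.** There are constants $\epsilon_0,\delta>0$ with the following property. Condition on information that determines $e$, $\psi$ and the labels on $S\cup\{v\}$. Suppose that the pairs being read are then independent, with an edge of sign $s$ having probability $w'_uP^s_{x_vx_u}$, where $w'_u\le w_{uv}$ and
$$\sum_{u\in S}w'_u\mathbf 1\{x_u=b\}=(\kappa\pi_b+o(1))\,w(v,S)\qquad\text{for all }b.\tag{1}$$
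If $e$ is accurate for $v$, then the profile is correct with probability at least $1-n^{-\delta}$.

We use $w'_u=\kappa w_{uv}$ when the colors are not conditioned on. Otherwise $w'_u$ is $w_{uv}$ times the indicator of the prescribed color. In both cases, Hoeffding's inequality gives (1) w.o.p. for each fixed $(v,S)$, because $\sum_u(w_{uv}/w(v,S))^2=O(L^{-31})$.

**Proposition 2.** For each layered piece, a polynomial-time procedure finds, w.o.p., an index $j<4k$ and a labeling of $Y_j$ that is accurate for every $v\in X$ with respect to a single $g\in\Gamma$. It reads only color-1 pairs inside the piece, and none incident to $X_{4k}$.

### 3.3 Analysis of the Generalized Power Iterations

To *label $v$ from a labeled set*, we compute its profile and output the unique $a$ for which the profile equals $(\pi_bP^s_{ab})_{b,s}$. If there is no such $a$, we output $\bot$. When the set is labeled with respect to $g\in\Gamma$, a correct profile yields $g(x_v)$.

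A Grow step labels $v$ from the cell using color 2. A Seed step applies Proposition 2 and labels $X_{4k}$ from $Y_j$ using color 1. Starting from the cell $X_{4k}$, it then adds the nodes of $Y$ and the remaining nodes of $X$ as in Grow steps.

Consider the *ideal run*, in which every Merge step aligns its cells correctly. Let $x^\circ_v$ be the label of $v$ in this run after the permutation of its cell has been undone. Set $x^\circ\equiv\bot$ if some application of Proposition 2 fails. Labeling from profiles commutes with renaming by $\Gamma$. Hence $x^\circ$ does not depend on the edges of colors 3 and 4.

**Lemma 4.** For every fixed vector $a\in[0,1]^n$, w.o.p.,
$$\sum_v a_v\mathbf 1\{x^\circ_v\ne x_v\}\le2n^{-\delta}\sum_v a_v+L^2.$$

If $\Gamma$ is trivial, merging requires no work. Otherwise, let $Q_{aa'}=\sum_{b,s}\pi_bP^s_{ab}P^s_{a'b}$. Let $q_1,\dots,q_r$ be orthonormal eigenfunctions of $Q$ on $L^2(\pi)$ for its positive eigenvalues $\lambda_1,\dots,\lambda_r$. Put $\phi(a)=(q_i(a)/\sqrt{\lambda_i})_{i\le r}$ and $\phi(\bot)=0$. Then
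$$\sum_{a,a'}\pi_a\pi_{a'}Q_{aa'}\,\phi(a)\phi(a')^\top=I_r.\tag{2}$$
The group $\Gamma$ preserves each eigenspace, so $\phi(g(a))=\rho(g)\phi(a)$ for an orthogonal representation $\rho$. If $\phi(a)=\phi(a')$, then $Q_{aa}-2Q_{aa'}+Q_{a'a'}=0$, which forces $a=a'$ by Assumption 1(i). Thus $\rho$ is injective.

Let $\chi_{uv}$ indicate color 3. For a Merge step with current labels $\tilde x$, form the symmetric block matrix $B$ with $B_{ii}=0$ and
$$B_{ij}=\kappa^{-2}\sum_{y\in V_0}\sum_s\ \sum_{u\in U_i\setminus V_0}\ \sum_{v\in U_j\setminus V_0}\chi_{yu}\chi_{yv}A^s_{yu}A^s_{yv}\,\phi(\tilde x_u)\phi(\tilde x_v)^\top .$$
Let $\Delta=\mathrm{diag}(h_iI_r)$ and $\nu_i=h_i/\sum_j h_j$. For a stack $z=(z_i)_{i\in I}$ of $r\times r$ matrices, write $\|z\|_\nu^2=\sum_i\nu_i\|z_i\|_F^2$. The step proceeds as follows.

1. Stack the top $r$ orthonormal eigenvectors of $\Delta^{-1/2}B\Delta^{-1/2}$ as columns. Divide block $i$ by $\sqrt{\nu_i}$ to obtain $z$.
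2. Among the stacks $zz_i^\top$ with $\|z_i\|\le2$, let $z^0$ be one closest to $\rho(\Gamma)^I$.
3. Repeat $\lceil L^4\rceil$ times: multiply by $\frac12(I+\Delta^{-1}B)$, and replace every block within Frobenius distance $L^{-3}$ of an element of $\rho(\Gamma)$ by that element.
4. If block $i$ ends at $\rho(\hat g_i)$, rename the labels of $U_i$ by $\hat g_i^{-1}$.

**Proposition 3.** W.o.p., every Merge step aligns its cells correctly. Consequently, the plan ends with the labeling $g(x^\circ)$ for some $g\in\Gamma$.

By Lemma 4, only a vanishing fraction of the exposure of each node then goes to mislabeled nodes. This is what Step 4 of Algorithm 1 needs to match the oracle.

## 4 CONCLUSION

Under Assumptions 1–3, a sparse exposure matrix affects the exact recovery threshold only through its row sums, and the threshold is attained in polynomial time for any fixed number of communities. The guarantee is asymptotic, and we have not optimized the exponent 30 or the running time. We do not treat unknown exposures, constant edge probabilities, or the window $\sum_ve^{-Dd_v}=n^{o(1)}$. We also leave open the threshold for models with a symmetry and three or more communities when some large sets have only logarithmic exposure to their complements.

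# Supplementary Material

Besides scalar concentration inequalities, Cheeger's inequality and the Davis–Kahan theorem, we use three bounds for symmetric $N\times N$ random matrices $H$.

**(M1)** (Tropp, 2012, Theorem 1.4.) If $H=\sum_iH_i$ has independent centered terms with $\|H_i\|\le b$ and $\|\sum_i\mathbb EH_i^2\|\le v$, then $\mathbb P(\|H\|\ge t)\le2Ne^{-t^2/(2v+2bt/3)}$.

**(M2)** (Tropp, 2012, Corollary 7.5.) Let $H$ be a function of independent variables. Suppose that changing the $i$-th variable changes $H$ by a matrix whose square is at most a fixed matrix $G_i$ in the semidefinite order. Then $\mathbb P(\|H-\mathbb EH\|\ge t)\le2Ne^{-t^2/(8\|\sum_iG_i\|)}$.

**(M3)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $H$ have independent centered entries on and above the diagonal, bounded by $b$, and let the variances in each row sum to at most $v$. Then $\mathbb P(\|H\|\ge C\sqrt v+t)\le Ne^{-t^2/(Cb^2)}$ for a universal constant $C$.

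## A Proof of Theorem 1

Let $a,a'$ attain the minimum in the definition of $D$, and write $D_t=D_t(a,a')$. This function is strictly concave and vanishes at $0$ and $1$, so its maximizer $t^*$ lies in $(0,1)$. We write $D'_t$ for its derivative.

Let $S$ be a set of nodes with $d_v=O(L)$ and $w(v,S)\le1$ for all $v\in S$. Condition on the labels outside $S$. By Hoeffding's inequality, w.o.p.,
$$\sum_{u\notin S}w_{uv}\mathbf 1\{x_u=b\}=\pi_bd_v+O(1)\qquad\text{for all }v\in S,\ b\in[k].$$
Fix $t\in[t^*,1)$. Let $\mathcal E_v$ be the event that $x_v=a$ and that, for all $b,s$, the node $v$ has exactly
$$m_{bs}=\big\lfloor d_v\pi_b(P^s_{ab})^{1-t}(P^s_{a'b})^t\big\rfloor$$
edges of sign $s$ to nodes of label $b$ outside $S$.

Given $x_v=a$, these counts have means $\bar m_{bs}=d_v\pi_bP^s_{ab}+O(1)$. Sum over ordered choices of distinct neighbors. Excluding the $O(L)$ earlier choices reduces each mean by $o(1)$, so Stirling's formula gives
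$$\mathbb P(\mathcal E_v)\ge\pi_a\prod_{b,s}e^{-\bar m_{bs}-o(1)}\frac{(\bar m_{bs}-o(1))^{m_{bs}}}{m_{bs}!}=e^{-d_v(D_t-tD'_t)+o(L)}.\tag{3}$$
On $\mathcal E_v$, replacing $x_v$ by $a'$ multiplies the likelihood of the pairs from $v$ to $S^c$ by $e^{-d_vD'_t+o(L)}$.

For (i), take $S=\{v\}$ and $t=t^*$. On a set of observations of probability at least $e^{-Dd_v+o(L)}$, the likelihood ratio between $a$ and $a'$ is $e^{o(L)}$. Every test therefore errs with probability at least $e^{-Dd_v+o(L)}$.

For (ii), discard the nodes with $d_v>2L/D$, which contribute at most $1/n$ to the sum. Keep each remaining node with probability $D/(4L)$, and then drop those with exposure above 1 to the kept nodes. By Markov's inequality, each node survives with probability at least $D/(8L)$. Hence some set $S$ as above has $\sum_{v\in S}e^{-Dd_v}\ge n^{\epsilon/2}$.

Choose $t>t^*$ so close to $t^*$ that the bounds (3) sum to at least $n^{\epsilon/4}$. The events $\mathcal E_v$ are conditionally independent, so one of them occurs with probability $1-o(1)$. By Chernoff's bound, w.o.p. every node of $S$ has $o(L)$ edges inside $S$. Since $D'_t<0$, changing one label then multiplies the posterior probability by at least $L$.

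Thus, with probability $1-o(1)$, the true labeling has posterior probability at most $1/L$. A partition corresponds to at most $k!$ labelings, so every estimator succeeds with probability at most $k!/L+o(1)$. ∎

## B Proofs in Section 3.1

### B.1 Proof of Lemma 1

Start with a single part. Whenever a point has degree below $\theta$ within its part, delete it. If there is no such point and some part has gap below $\gamma$, split that part along a Cheeger sweep cut. The weight of this cut is at most $\sqrt{2\gamma}$ times the smaller of the two volumes.

Deletions remove total weight less than $\theta N\le m/2$. At each split the volumes lie in $[1,2n^2]$, so a point is on the smaller side at most $3L$ times. Splits therefore remove at most $\sqrt{2\gamma}\cdot3L\cdot2m<m/2$. Some part survives, and it has the required properties. ∎

### B.2 Proof of Lemma 2

Let $R$ be the set of free nodes and $U_1,\dots,U_N$ the cells. Every step decreases $2|R|+N$, so it suffices to find a step whenever the plan is unfinished. Assume that no Grow step is available.

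**Case 1: $R\ne\emptyset$ and $w(R,R)\ge c_1L|R|/2$.** A greedy bipartition of $R$ cuts weight at least $c_1L|R|/8$. Lemma 1 then gives a bipartite graph $(X,Y)$ with degrees $\tilde d_v\ge c_1L/16$ and gap at least $\gamma$. Assign its nodes independently and uniformly to $4k$ layers, and put $p=1/(4k)$.

By Hoeffding's inequality, w.o.p. each node $v$ has exposure $(1+O(L^{-9}))p\tilde d_v\ge\tau L$ to the opposite side of every layer. The matrix $G=(w_{uv}/\sqrt{\tilde d_u\tilde d_v})_{u\in X,v\in Y}$ has norm 1, and its rows and columns have squared norms $O(L^{-31})$. Apply (M1) to the outer products of its rows. It shows that keeping the rows in $X_j$ and scaling by $p^{-1/2}$ changes $G^\top G$ by at most $L^{-9}$ in norm, w.o.p. The same argument then applies to the columns in $Y_j$. Hence the normalized matrix of layer $j$ has second singular value at most $1-\gamma+O(L^{-9})$, and we have a Seed step.

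**Case 2: otherwise.** For $y\in R$, put $m_y=w(y,R^c)$. If $R\ne\emptyset$, the average of $m_y$ is at least $c_1L/2$, while $w(y,U_i)<\tau L$ for every $i$. So $N\ge2$, which also holds if $R=\emptyset$. For trivial $\Gamma$, we merge all cells.

Suppose that $\Gamma$ is nontrivial. By convexity,
$$\sum_{y\in R}\sum_{i\ne j}w(y,U_i)w(y,U_j)\ge\sum_{y\in R}(m_y^2-\tau Lm_y)\ge cL^2|R|\ge cL\,w(R,R^c),$$
where the last step uses $d_y\le c_2L$. Every $y\in U_i$ has $w(y,U_i)\ge\tau L$. In particular, every cell has at least $L^{30}$ nodes. Adding the nodes in the cells and using Assumption 3, we obtain
$$\sum_{y\in[n]}\sum_{i\ne j}w(y,U_i)w(y,U_j)\ge cL\sum_i w(U_i,U_i^c)\ge cNL^{31}.$$
For a uniformly random $V_0$, the weights $h_{ij}$ retain one eighth of this sum in expectation. The method of conditional expectations finds a set $V_0$ that retains at least as much. Lemma 1 with $\theta=L^{30}$ now gives a Merge step. ∎

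## C Proofs in Section 3.2

### C.1 Proof of Proposition 1

Put $W_{vy}=w_{vy}/d'_v\le CL^{-31}$ for $y$ on the opposite side of the layer from $v$. Inside the layer, $W$ is a random walk that is reversible with respect to $\mu$, and $\mu_y\ge n^{-2}$. Its gap is at least $\gamma/2$. Hence, for even $t\ge T_0$ and nodes $y,y'$ on the same side,
$$W^t(y,y')=(1+o(1))\,\mu_{y'}.\tag{4}$$

**Step 1: expansion over walks.** For $\xi=(a,t)$ and $\xi'=(b,t')$, let $\mathsf K(\xi,\xi')=(P^s_{ab}-\bar P(t,t'))/\sigma$. Given all $\xi_v$, each entry of $M$ has mean equal to the corresponding entry of $W$ times an entry of $\mathsf K$.

Consider a path with at most $T+2$ distinct edges, whose inner nodes are distinct and differ from its ends. Given $\xi$ at its ends, the product of its $M$-entries has mean equal to the product of its $W$-entries times an entry of an alternating product
$$\mathsf K\,\Pi_1\mathsf K^\top\Pi_2\,\mathsf K\cdots,\tag{5}$$
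which may also begin with $\mathsf K^\top$. Here $\Pi_i$ is the diagonal matrix of the law of $\xi$ at the $i$-th inner node. With error-free inner tags, these products are uniformly bounded, because $\sigma\ge\|K^s\|$. Tag errors change each $\Pi_i$ by $O(n^{-\delta})$, and so change (5) by at most $C((1+Cn^{-\delta})^{T+1}-1)=o(1)$.

Fix $u\ne v$. Write $Z_{uv}=\sum_\omega Z_\omega$, summing over the walks $\omega=(y_0,\dots,y_T)$ in the layer that start in $Y_j$. Let $p_\omega$ be $Z_\omega$ with $M$ replaced by $W$. By (4), $\sum_\omega p_\omega=1+o(1)$.

For a self-avoiding walk, put $c_\omega=\mathbb E[Z_\omega\mid\xi_u,\xi_v]$. For any other walk, put $c_\omega=p_\omega F(x_u,x_v)$. By (5), we have $|c_\omega|\le Cp_\omega$. Moreover, $\bar Z=\sum_\omega c_\omega$ equals $F(x_u,x_v)+o(1)$ whenever the tags of $u$ and $v$ are correct. It therefore suffices to show, for each fixed $\epsilon>0$, that w.o.p.
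$$\vartheta:=\mathbb P\big(|Z_{uv}-\bar Z|>\epsilon\mid\mathcal B\big)\le\epsilon.$$

**Step 2: removing dense subgraphs.** Let $q=\lceil L\rceil$ and $s_0=2q(T+1)=O(L^6)$. For a graph $H$ in the layer, let $\tilde H_{yy'}=H_{yy'}/\sqrt{d'_yd'_{y'}}$. Call $H$ *tame* if $\|\tilde H\|\le L^{-1/3}$.

Given all $\xi_y$, the pairs with $E_{yy'}\ne0$ occur independently, with probabilities at most $Cw_{yy'}$. Apply (M3) to their centered, normalized adjacency matrix, with $b,v=O(1/L)$. On any $s_0$ nodes, the mean matrix has norm $O(s_0L^{-31})$. Hence the following event $\mathcal G$ holds w.o.p.: every graph formed by such pairs on at most $s_0$ nodes is tame.

Take copies $(u_i,v_i)$, $i\le q$, of the two nodes, with their own labels, tags and edges to the layer, independent given $\mathcal B$. We call these $2q$ copies *roots*. Expand
$$\prod_{i=1}^q\big(Z_{u_iv_i}-\bar Z^{(i)}\big)=\prod_{i=1}^q\sum_\omega\big(Z^{(i)}_\omega-c^{(i)}_\omega\big).$$
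For each $i$, a term chooses a walk and a type. The walk is a *data walk* if $Z_\omega$ is chosen and a *mean walk* otherwise. Let $\Sigma$ be the sum of the terms in which the data walks form a tame graph inside the layer. On $\mathcal G$, all other terms vanish. Therefore
$$\epsilon^{2q}\,\mathbb E[\vartheta^q\mathbf 1_{\mathcal G}]\le\mathbb E\Sigma^2.$$
We will prove that
$$\mathbb E\Sigma^2\le(CL^{-1/4})^q.\tag{6}$$
Markov's inequality then gives $\mathbb P(\vartheta>\epsilon)=n^{-\omega(1)}$, and a union bound over $u,v$ completes the proof.

**Step 3: cancellation.** A term of $\Sigma^2$ has $2q$ walks, two between each $u_i$ and $v_i$. Call a node of the layer *shared* if these walks visit it more than once in total. Let $\beta$ be the number of visits to the layer minus the number of distinct nodes visited. At most $2\beta$ visits are to shared nodes.

Suppose that some walk has no shared node, and switch the type of the first such walk. Tameness is unaffected, because this walk is a separate path component with normalized norm $O(1/L)$. By the definition of $c_\omega$, the switch reverses the sign of the expectation. These terms cancel in pairs. In the remaining terms every walk has a shared node, so $\beta\ge q$.

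A term also vanishes if its data walks traverse some pair of the layer in both directions. In particular, we may assume that no data walk backtracks.

For a pair $e$ used by data walks, including pairs incident to roots, let $m_e\ge1$ be its number of uses. We have $\mathbb E[|M_e|^{m_e}\mid\xi]\le C^{m_e}W_e^{m_e}w_e^{1-m_e}$. Condition on $\xi$ at the roots and at the shared nodes. These nodes divide the walks into at most $2q+2\beta\le4\beta$ segments. Use the preceding bound for segments with one edge and (5) for longer ones. The expectation of the term is then at most $C^\beta\,\mathrm{wt}$ in absolute value, where
$$\mathrm{wt}=\prod_\omega p_\omega\prod_e w_e^{1-m_e}.$$
Since $\beta\ge q$, the bound (6) follows once we show that
$$\sum_{\text{remaining terms}}L^{\beta/4}\,\mathrm{wt}\le C^q.\tag{7}$$

**Step 4: cutting the walks.** Divide each walk into $J$ consecutive windows of $T_0$ steps. Call a window *clean* if none of its inner nodes is shared. Let $\iota(\omega)$ be the index of the first clean window, or $J+1$ if there is none. Then $\sum_\omega(\iota(\omega)-1)\le2\beta$.

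Suppose that the walk has a clean window, and that the first one runs from $y$ to $y'$. Summing over its inner nodes gives at most $2\mu_{y'}$, by (4). By reversibility, the factor $\mu_{y'}/\mu_{y_T}$ turns the transition probabilities after the window into those of the reversed walk. At the cost of a factor 2, we have replaced $\omega$ by one walk from $u_i$ and one from $v_i$. Both have free ends and are weighted by transition probabilities alone.

If the walk has no clean window, remove its last pair $\{v_i,y_T\}$ together with the factor $1/\mu_{y_T}$. This costs at most $n^2\le2^{J+1}$. The bound includes a possible factor $w_e^{-1}$, since $W_e/w_e\le1$.

Neither operation changes $\beta$, and the total cost is at most
$$\prod_\omega2^{\iota(\omega)}\le4^{2q}\,16^\beta\prod_\omega2^{-\iota(\omega)}.$$
The last product sums to at most 1 over all choices of indices, and there are $2^{2q}$ choices of types. Put $\Lambda=16L^{1/4}$. It remains to consider two free-ended walks from each root, with prescribed types and lengths, and to bound their total weight by $C^q$ when each revisit carries a factor $\Lambda$.

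**Step 5: counting.** Process the roots one at a time. At each root, generate its first walk and then its second. There are three kinds of steps.

- A *fresh step* goes to an unvisited node. The possible fresh steps have total weight at most 1.
- A *repeat* is a step of a data walk along a pair already used by a data walk. From a node $y$, it has weight $\Lambda/d'_y$.
- A *collision* is any other step to a visited node. The possible collisions have total weight at most $C\Lambda s_0L^{-31}$.

A repeat cannot directly follow a fresh step, since it would backtrack. Every maximal run of repeats therefore follows a collision or starts at a root.

Let $H$ be the graph of the pairs in the layer used so far by data walks. It has at most $s_0$ edges and lies in the union of two tame graphs. With $\mathsf D=\mathrm{diag}(d'_y)$, the runs of $\ell\ge1$ repeats from a node $y$ of the layer have total weight at most
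$$\Lambda^\ell\big[(\mathsf D^{-1}H)^\ell\mathbf 1\big]_y=\Lambda^\ell\big[\mathsf D^{-1/2}\tilde H^{\ell-1}\mathsf D^{-1/2}H\mathbf 1\big]_y\le\frac{C\Lambda s_0}{L}\,(2\Lambda L^{-1/3})^{\ell-1}.$$
Hence all runs from $y$, including the empty one, weigh at most $s_0$. A collision together with its following run has total weight at most $\zeta=C\Lambda s_0^2L^{-31}$, and $s_0^2\zeta=o(1)$.

By induction on the remaining length, the continuations of a walk that do not begin with a repeat weigh at most $(1+\zeta)^{s_0}\le2$ in total. Summing over the position of the first collision shows that those containing a collision weigh at most $2s_0\zeta$.

The first walk at a root cannot begin with a repeat, since no earlier walk touches that root. If this walk is entirely fresh, an initial run of repeats in the second walk can only follow it. Such runs weigh at most $\sum_{\ell\ge0}(C\Lambda/L)^\ell\le2$. If the first walk contains a collision, the initial runs of the second weigh at most $2s_0$. Whatever happened at earlier roots, this root therefore contributes at most
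$$(1\cdot2+2s_0\zeta\cdot2s_0)\cdot2\le5.$$
The total is at most $5^{2q}$, which proves (7). ∎

### C.2 Proof of Lemma 3

By (1) and accuracy, each normalized count has mean within $C\epsilon_0/\kappa+o(1)$ of its correct value. Choose $\epsilon_0$ so that this is below a quarter of the least spacing between the finitely many rounding targets. The count is a sum of independent indicators, and $w(v,S)\ge\tau L$. By Chernoff's bound, it is rounded incorrectly with probability $n^{-\Omega(1)}$. There are at most $2k$ counts. ∎

### C.3 Proof of Proposition 2

We use only layers $1,\dots,4k-1$ and run rounds $j=1,3,5,\dots$. Initially all tags are empty. The *history* before round $j$ consists of all variables inside the union of the earlier layers.

We maintain the following invariant w.o.p. Given the history, the nodes in layers $j,j+1,\dots,4k-1$ satisfy the conditions in (T), for maps $\psi_X,\psi_Y$ determined by the history. The independence in (T) will hold because a tag depends only on the history and on that node's own edges to earlier layers.

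**Estimating the averages.** By Hoeffding's and Chernoff's inequalities, the following hold w.o.p. in layer $j$.

- On each side, the tags of frequency at least $\pi_{\min}/2$ are exactly the values of the corresponding map $\psi$. Their frequencies are within $o(1)$ of their $\pi$-masses.
- The number of color-1 edges of sign $s$ between two such tag classes, divided by $\kappa$ times their exposure, is $\bar P(t,t')+o(1)$.

These limits belong to finite sets known in advance, since $[k]$ has finitely many partitions. Rounding recovers them exactly. We analyze the round with the true values, which w.o.p. are the ones used.

**Termination.** If both sides have $k$ frequent tags, assign names in $[k]$ on each side so that the frequencies and averages agree with $(\pi,P^\pm)$. The true naming shows that this is possible. By Assumption 1(ii), any such choice names both sides according to a single $g\in\Gamma$. Tag errors are independent and have probability $O(n^{-\delta})$. By Hoeffding's inequality, the resulting labeling of $Y_j$ is w.o.p. accurate for all $v\in X$, and we stop.

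**Finding the singular value.** Otherwise $\psi_X$ or $\psi_Y$ is not injective, so $K^+$ or $K^-$ is nonzero by Assumption 1(i). Let $\sigma$ run in decreasing order through the finitely many possible positive values of $\|K^s\|$. For each $\sigma$ and both signs, compute $Z_{uv}$ on $X'=X_{j+1}$. Round it to the finite set of all possible values of $F$, including zero. Stop the search when at least a fraction $\pi_{\min}^2/2$ of the rounded entries are nonzero.

Proposition 1 applies whenever $\sigma\ge\max_s\|K^s\|$. For small $\epsilon_1$, each off-diagonal entry is then wrong with conditional probability at most $\epsilon_1$. Given $\mathcal B$, the nodes of $X'$ are independent. Let $\eta$ be the uniform distribution on $X'$, or one of the distributions $w_{\cdot y}/w(y,X')$ with $y\in Y$. Its atoms are $O(L^{-31})$, so McDiarmid's inequality gives, w.o.p.,
$$\sum_{u\in X'}\eta_u\cdot(\text{fraction of wrong entries in row }u)\le2\epsilon_1.\tag{8}$$
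Each label occupies a fraction $\pi_a+o(1)$ of $X'$. Hence the search stops at a pair $(\sigma,s)$ with $\sigma=\|K^s\|>0$.

**Clustering.** We compare rows in normalized Hamming distance. By (8), outside a set of $\eta$-mass $2\sqrt{\epsilon_1}$, row $u$ is within $\sqrt{\epsilon_1}$ of its ideal value $(F(x_u,x_v))_v$. Distinct ideal rows are at distance at least $\pi_{\min}/2$.

Call a row *central* if at least a fraction $\pi_{\min}/2$ of all rows lie within $2\sqrt{\epsilon_1}$ of it. Every row within $\sqrt{\epsilon_1}$ of an ideal row is central, and every central row is within $3\sqrt{\epsilon_1}$ of an ideal row. A maximal family of central rows at mutual distances above $6\sqrt{\epsilon_1}$ thus has exactly one member near each ideal row. Assign every node to the nearest member. For small $\epsilon_1$, this classification is accurate for all $y\in Y$, with respect to the partition of $[k]$ by the rows of $F$.

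**Updating the tags.** Every node of $Y$ in layer $j+1$ or later appends to its tag its profile toward these classes of $X'$. The pairs involved have not been read before, so Lemma 3 applies. This defines a new map $\psi'_Y$.

The new tags on $Y_{j+1}$ have independent errors of probability $O(n^{-\delta})$. They are therefore w.o.p. accurate for all nodes of $X$, and the frequent ones are the values of $\psi'_Y$. Every node of $X$ in layer $j+2$ or later now appends its profile toward these tag classes. This defines $\psi'_X$ and restores the invariant.

**Progress.** Choose unit vectors $f,f'\in L^2(\pi)$ with $(K^s)^*f=\sigma f'$ and $K^sf'=\sigma f$. The function $f$ is constant on the classes of $F$, and
$$\sigma f'(b)=\sum_a\pi_af(a)P^s_{ab}-\sum_a\pi_af(a)\,\bar P\big(\psi_X(a),\psi_Y(b)\big).$$
The first sum is determined by the new profile of $b$, and the second by its old tag. Thus $f'$ is a function of $\psi'_Y$. In the same way, $f$ is a function of $\psi'_X$.

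If neither partition had been strictly refined, then $f$ and $f'$ would be functions of the old tags. The centering of $K^s$ would give $\langle f,K^sf'\rangle=0$, contradicting $\sigma>0$. So each round strictly refines one of two partitions of $[k]$. There are at most $2k-2$ such rounds, and the procedure terminates with $j\le4k-3$. ∎

## D Proofs in Section 3.3

### D.1 Proof of Lemma 4

Condition on the labels, the colors, and everything used by the procedures of Proposition 2. W.o.p. these procedures all succeed, and (1) holds for every profile still to be computed.

Reveal the nodes in the order in which the ideal run labels them. The pairs read for a node have not been read before. They are either color-1 pairs incident to a last layer $X_{4k}$, or color-2 pairs to nodes that were labeled earlier.

Let $I_v$ indicate that $v$ is mislabeled although the labeling it reads is accurate for it. By Lemma 3, $\mathbb P(I_v=1\mid\text{past})\le n^{-\delta}$. Hence $\mathbb E\exp(\sum_va_vI_v)\le\exp(2n^{-\delta}\sum_va_v)$, and w.o.p.
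$$\sum_va_vI_v\le2n^{-\delta}\sum_va_v+L^2.\tag{9}$$
For each node $v$ that is labeled from a cell $U$, apply (9) with $a_u=L^{30}w_{uv}\mathbf 1\{u\in U\}$. By induction along the order, the mislabeled nodes of $U$ have exposure at most $2n^{-\delta}w(v,U)+L^{-28}$ to $v$. So every labeling that is read is accurate. Thus $I_v=\mathbf 1\{x^\circ_v\ne x_v\}$ for all $v$, and (9) is the claim. ∎

### D.2 Proof of Proposition 3

**Concentration.** Fix a Merge step, and let $B^\circ$ be the matrix $B$ formed from $x^\circ$. Put $\bar B_{ij}=h_{ij}I_r$ and $\bar B_{ii}=0$. We claim that, w.o.p.,
$$\big\|\Delta^{-1/2}(B^\circ-\bar B)\Delta^{-1/2}\big\|=O(L^{-8}),\qquad\max_i\frac1{h_i}\Big\|\sum_j(B^\circ-\bar B)_{ij}\Big\|=O(L^{-8}).\tag{10}$$

We use the following fact. If a symmetric block matrix $H$ satisfies $\sum_j\|H_{ij}\|\le b_i$ for all $i$, then $\pm H\preceq\mathrm{diag}(b_iI_r)$. Consequently,
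$$\big(\Delta^{-1/2}H\Delta^{-1/2}\big)^2\preceq\Big(\max_i\frac{b_i}{h_i}\Big)\,\mathrm{diag}\Big(\frac{b_i}{h_i}I_r\Big).\tag{11}$$
Give each triple $(u,y,v)$ in the definition of $B$ the weight $w_{uy}w_{yv}$. The triples in block row $i$ have total weight $h_i$. Those containing a given node have total weight $O(L^2)$. We pass from $B^\circ$ to $\bar B$ in three steps.

*(a) Edges.* Condition on the labels, the colors and $x^\circ$. Then $B^\circ$ is a sum of independent terms indexed by $y\in V_0$. Let $N_{yi}$ count the color-3 edges from $y$ to $U_i\setminus V_0$. The term of $y$ satisfies (11) with $b_i=CN_{yi}\sum_{j\ne i}N_{yj}$, and the expectations of these numbers sum over $y$ to at most $Ch_i$.

Discard the term if $\sum_iN_{yi}>L^2$. W.o.p. no term is discarded, and the mean changes by $n^{-\omega(1)}$. Now (M1) applies with $b,v=O(L^4/L^{30})$. The normalized matrix is therefore w.o.p. within $L^{-8}$ of its conditional mean. The scalar Bernstein inequality gives the same bound for the normalized row sums.

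*(b) Mislabeled nodes.* In the conditional mean, replace $x^\circ$ by $x$. Only triples with a mislabeled end are affected. By Lemma 4, their weight in block row $i$ is w.o.p. at most $4n^{-\delta}h_i+O(L^4)$. By (11), both quantities in (10) change by $O(L^{-8})$.

*(c) Labels and colors.* What remains is a function of the independent labels and indicators $\chi$. By (2), its mean is $\bar B$. Changing one variable changes it by a matrix satisfying (11), where $b_i=O(L^2)$ is a constant times the weight of the triples in row $i$ that involve that variable. Each triple involves five variables, so these numbers sum over the variables to $O(h_i)$. Now (M2) and McDiarmid's inequality complete the proof of (10).

The bounds (10) concern the ideal run, so w.o.p. they hold for all Merge steps at once. The rest of the argument is deterministic. If all earlier merges were correct, then $\tilde x=g_i(x^\circ)$ on $U_i$ for some $g_i\in\Gamma$. Hence $B_{ij}=z^*_iB^\circ_{ij}z_j^{*\top}$, where $z_i^*=\rho(g_i)$.

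**Initialization.** The matrix $\Delta^{-1/2}\bar B\Delta^{-1/2}$ has the eigenvalue 1 with multiplicity $r$, and its other eigenvalues are at most $1-\gamma$. By (10) and the Davis–Kahan theorem, $\|z-z^*O\|_\nu\le CL^{-6}$ for some orthogonal matrix $O$.

Some block $i$ has $\|z_i-z_i^*O\|_F\le CL^{-6}$, so one of the candidates is within $CL^{-6}$ of $\rho(\Gamma)^I$. The chosen stack $z^0=zz_{i_0}^\top$ is thus within $CL^{-6}$ of both $\rho(\Gamma)^I$ and $z^*Oz_{i_0}^\top$. Left multiplication by $z_i^*$ preserves distance to $\rho(\Gamma)$. It follows that $Oz_{i_0}^\top$ is within $CL^{-6}$ of some $\rho(g)$, and
$$\|z^0-z^*\rho(g)\|_\nu\le CL^{-6}.$$

**Contraction.** The iteration commutes with changes of basis by elements of $\rho(\Gamma)$. We may therefore assume that $B=B^\circ$ and that every target block is $I_r$. Let $e^t_i=z^t_i-I_r$, $G=\frac12(I+\Delta^{-1}B)$ and $\lambda=L^{-3}$. By (10),
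$$(Gz^t)_i=I_r+(Ge^t)_i+O(L^{-8}).$$
If $\|(Ge^t)_i\|_F\le\lambda/2$, then block $i$ is rounded to $I_r$. Otherwise, the term $O(L^{-8})$ increases its error by a factor of at most $1+O(L^{-5})$. Rounding to a wrong group element moves the block by at most $\lambda$, and occurs only at distance $\Omega(1)$ from $I_r$. Therefore
$$\|e^{t+1}\|_\nu\le(1+C\lambda)\|Ge^t\|_\nu,\qquad\nu\{i:e_i^{t+1}\ne0\}\le4\lambda^{-2}\|Ge^t\|_\nu^2.\tag{12}$$

In particular, $\|e^1\|_\nu=O(L^{-6})$, and the support of $e^1$ has measure at most $1/2$. If a stack $e$ has support of measure at most $1/2$, then by the Cauchy–Schwarz inequality at most half of $\|e\|_\nu^2$ lies in the constant stacks. The gap and (10) then give
$$\|Ge\|_\nu\le\big(1-\gamma/8+O(L^{-8})\big)\|e\|_\nu.$$
Since $\lambda=o(\gamma)$, induction with (12) yields $\|e^{t+1}\|_\nu\le(1-\gamma/16)\|e^t\|_\nu$ for all $t\ge1$. Before the last iteration, the error is $e^{-\Omega(L^2)}$. As $\nu_i\ge n^{-3}$, the second bound in (12) shows that the last iteration leaves no error.

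Thus $\hat g_i=g_ig$ for all $i$, and after renaming, every cell in the step carries the labeling $g^{-1}(x^\circ)$. Induction over the plan completes the proof. ∎

## E Proof of Theorem 2 and Corollary 1

The plan has at most $2n$ steps, and each takes polynomial time. If a step cannot be completed, the algorithm returns an arbitrary labeling.

By Proposition 3 and Lemma 4 with $a_u=L^{30}w_{uv}$, w.o.p. there is $g\in\Gamma$ such that
$$\sum_uw_{uv}\mathbf 1\{\tilde x_u\ne g(x_u)\}=o(d_v)\qquad\text{for every }v.$$
By Hoeffding's inequality, w.o.p. the color-4 pairs from $v$ to nodes of label $b$ have exposure $((1-3\kappa)\pi_b+o(1))d_v$, for all $v$ and $b$.

Condition on the labels, the colors and everything used before Step 4, on an outcome with these two properties. The color-4 pairs are still independent. The scores are equivariant under $\Gamma$, so we may take $g$ to be the identity. Let $a=x_v$, $a'\ne a$ and $t\in[0,1]$. Using $1+y\le e^y$ and summing over the color-4 pairs, we obtain
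$$\begin{aligned}\log\mathbb E\,e^{t(\ell_v(a')-\ell_v(a))}&\le\sum_{u,s}w_{uv}P^s_{ax_u}\left[\Big(\frac{P^s_{a'\tilde x_u}}{P^s_{a\tilde x_u}}\Big)^t-1\right]-t(1-3\kappa)d_v\sum_{b,s}\pi_b(P^s_{a'b}-P^s_{ab})\\&=-(1-3\kappa)\,d_vD_t(a,a')+o(d_v).\end{aligned}$$
Choose the best $t$ for each $a'$ and apply Markov's inequality. The conditional error probability is at most $ke^{-((1-3\kappa)D-o(1))d_v}$. Taking $\kappa<\min\{1/4,\epsilon/(4D)\}$ proves Theorem 2.

For Corollary 1, apply Theorem 2 with $\epsilon'=D\min\{1/2,\epsilon/8\}$. The nodes with $d_v>4L/D$ contribute at most $1/n$ to $\sum_ve^{-(D-\epsilon')d_v}$. The remaining nodes contribute at most $n^{4\epsilon'/D}\sum_ve^{-Dd_v}\le n^{-\epsilon/2}$. A union bound over the nodes gives exact recovery with probability $1-n^{-\Omega(1)}$. ∎
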